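# Index Coding with $k$-Limited Access and No Extra Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary linear index code with $T$ transmissions, whose clients decode $n$ distinct linear combinations. To limit what clients learn about one another, Karmoose, Song, Cardone and Fragouli proposed re-encoding it so that each client uses at most $k$ transmissions. They showed that one extra transmission always achieves $k=\lceil T/2\rceil$. We study when no extra transmission is needed. For $k=\lceil T/2\rceil$, we prove that it can be dropped whenever $n\le cT^2/\log T$, and that it is necessary for some codes with $n=(1+o(1))T^2$. For every $2\le k\le\lceil T/2\rceil$, we locate the corresponding threshold within a logarithmic factor. For $n=T^\alpha$ with fixed $\alpha>2$, the best access limit that can be guaranteed without overhead is $T/2+(1+o(1))\sqrt{(\alpha-2)T\ln T/2}$. Our construction searches a space of size exponential in $T$. Finally, we give instances, with exponentially many clients and repeated requests, on which re-encoding the optimal code costs $\Omega(k2^{T/k})$ transmissions although another code achieves $k=1$ with $T+1$.

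## I. Introduction

In index coding [2], a server broadcasts combinations of messages to clients who already hold some of them. The coding matrix reflects the requests and side information of all clients, so a client who learns it may learn about the others. Karmoose et al. [1] therefore introduced *$k$-limited-access schemes*. These turn a given code with $T$ transmissions into one with $T_k\ge T$ transmissions, of which each client needs at most $k$.

A central result of [1] is that $T_k\le T+1$ for $k\ge\lceil T/2\rceil$. This is optimal when the clients decode all $2^T-1$ nonzero combinations. For fewer clients, it is left open whether the extra transmission is needed.

To see that the answer depends on the clients, take four transmissions $\mathbf y_1,\dots,\mathbf y_4$ and six clients, who need
$$\mathbf y_1,\quad \mathbf y_2,\quad \mathbf y_3,\quad \mathbf y_4,\quad \mathbf y_1+\mathbf y_2+\mathbf y_3,\quad \mathbf y_1+\mathbf y_2+\mathbf y_4 .$$
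Sending $\mathbf y_1,\ \mathbf y_1+\mathbf y_2,\ \mathbf y_3,\ \mathbf y_4$ achieves $k=2$ at no cost. If a seventh client needs $\mathbf y_1+\mathbf y_3+\mathbf y_4$, no four transmissions achieve $k=2$ (see Section II).

We thus ask: *how many clients can always be given $k$-limited access with no extra transmission?* In [1], this is guaranteed for $T+1$ clients and $k\ge2$. A classical trellis argument extends the guarantee to $T+k-1$ clients. At $k=\lceil T/2\rceil$, the converse of [1] applies only beyond about $2^{T-1}$ clients. We narrow this gap between linear and exponential to a logarithmic factor. Our contributions are the following.

- **Access up to one half.** At $k=\lceil T/2\rceil$, the threshold lies between $cT^2/\log T$ and $(1+o(1))T^2$. We obtain bounds of the same quality for all $2\le k\le\lceil T/2\rceil$. Removing the logarithm from our guarantee throughout this range would prove that the Gilbert–Varshamov bound is order-optimal for low-rate binary linear codes.
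- **Access above one half.** For $n$ between $T^2(\log T)^{\omega(1)}$ and $2^{o(T)}$, we find the best guaranteed access limit, including the constant in its second-order term.
- **The choice of the initial code.** Every set of decoding vectors is forced by the unique optimal code of some instance, in which many clients share each vector. On that instance, a different code with one more transmission achieves $k=1$. Hence optimizing the code first and limiting access afterwards can lose an exponential factor.

As in [1], $k$ serves as the measure of exposure. We make no claim about other privacy metrics.

Section II formulates the problem, and Section III states the bounds. Section IV gives the construction. Section V treats the choice of the initial code. Section VI discusses related work and Section VII concludes. The remaining proofs are in the appendices.

## II. Notation, Problem Formulation and Coding Interpretation

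**Notation.** We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $\ln^+x=\max\{0,\ln x\}$. The inner product $\langle\cdot,\cdot\rangle$ is over $\mathbb F_2$. The positive constants $c,c_1,c_2,c_3$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

**Index Coding.** A *completion* of an instance is a binary matrix $\mathbf G$ with one row per client and one column per message. Each row has a $1$ at the client's request and a $0$ at every other message that she does not hold. The minimum rank of a completion is the optimal length of a binary scalar linear index code [2].

Following [1], we are given a completion of rank $T$, and a matrix $\mathbf A$ whose rows form a basis of its row space. The distinct rows of $\mathbf G$ are $\mathbf d_i\mathbf A$, $i\in[n]$. The *decoding vectors* $\mathcal D=\{\mathbf d_1,\dots,\mathbf d_n\}$ are nonzero and span $\mathbb F_2^T$. Except in Section V, clients with the same row are counted once.

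**Problem Formulation.** A $k$-limited-access scheme is a matrix $\mathbf P\in\mathbb F_2^{T_k\times T}$ such that each $\mathbf d_i$ is a sum of at most $k$ of its rows. The server uses $\mathbf P\mathbf A$ as the coding matrix. The scheme has *zero overhead* if $T_k=T$.

In that case $\mathbf P$ is invertible. Let $\mathbf f_1,\dots,\mathbf f_T$ be the columns of $\mathbf P^{-1}$. Client $i$ uses transmission $j$ exactly when $\langle\mathbf d_i,\mathbf f_j\rangle=1$. The best access limit with zero overhead is therefore
$$\kappa(\mathcal D)=\min_{\text{bases }\mathbf f_1,\dots,\mathbf f_T}\ \max_{i\in[n]}\ \bigl|\{j:\langle\mathbf d_i,\mathbf f_j\rangle=1\}\bigr| .$$

Let $\kappa(n,T)$ be the maximum of $\kappa(\mathcal D)$ over spanning sets of at most $n$ vectors. For $1\le k<T$, let $N(T,k)$ be the largest $n$ with $\kappa(n,T)\le k$.

**Coding Interpretation.** The words $(\langle\mathbf d_i,\mathbf f\rangle)_{i\in[n]}$, $\mathbf f\in\mathbb F_2^T$, form a linear code of length $n$ and dimension $T$. We seek a generator matrix of this code with at most $k$ ones in every column.

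**Example.** The seven clients of Section I give the $[7,4,3]$ Hamming code. Suppose it had a generator matrix with at most two ones per column. Appending the sum of the four rows preserves this property, so the resulting five rows contain at most $14$ ones. But five nonzero codewords contain at least $15$.

Note that $\binom41+\binom42\ge7$. The counting condition of [1, Theorem IV.1], which is stated there as an equivalence, is thus necessary but not sufficient.

## III. Access Limits Achievable with Zero Overhead

Our main result covers access limits up to one half.

**Theorem III.1.** *Let $T\ge3$, $2\le k\le\lceil T/2\rceil$ and $\gamma=\max\{1-2k/T,\ T^{-1/2}\}$. Then*
$$\frac{c\,k}{\gamma^2\log(2/\gamma)}\ \le\ N(T,k)-T\ \le\ \frac{32\,k}{\gamma^2}. \tag{1}$$
*Moreover,*
$$\Omega\!\left(\frac{T^2}{\log T}\right)\ \le\ N(T,\lceil T/2\rceil)\ \le\ (1+o(1))\,T^2 . \tag{2}$$

With more clients, zero overhead forces the access limit above one half. The next theorem gives the amount.

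**Theorem III.2.** *Let $T\to\infty$, with $\ln(n/T^2)/\ln\ln T\to\infty$ and $\log n=o(T)$. Then*
$$\kappa(n,T)=\frac T2+(1+o(1))\sqrt{\frac T2\,\ln\frac{n}{T^2}} . \tag{3}$$

**Proof:** Achievability for both theorems is proved in Sections IV-B and IV-C. The converses are proved in Appendix C. ∎

By (2), the scheme of [1] with $T+1$ transmissions is worst-case optimal at $k=\lceil T/2\rceil$ from about $T^2$ clients on. Below $cT^2/\log T$ clients, it is never optimal. To interpret (3), note that a random basis and a union bound give the same upper bound with $\ln n$ in place of $\ln(n/T^2)$. Choosing the basis well is thus worth a factor $T^{2+o(1)}$ in the number of clients when $n$ is polynomial in $T$.

The logarithm in (1) is tied to a classical question. Take a binary linear $[n,T,d]$ code with $n\le N(T,k)$. It has a generator matrix with at most $kn$ ones, so $d/n\le k/T$. For fixed small $\gamma$ and large $T$, (1) therefore implies that relative distance above $(1-\gamma)/2$ requires rate $O(\gamma^2\log(1/\gamma))$. This is the order of the linear programming bound [6]. Without the logarithm, (1) would give rate $O(\gamma^2)$, the order of the Gilbert–Varshamov bound.

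## IV. Construction of Zero-Overhead Schemes

We choose the vectors $\mathbf f_j$ one at a time. The decoding vectors may be repeated in this section, so we can assume that there are exactly $n\ge T$ of them.

**Definition IV.1.** Let $\chi_i(\mathbf f)=(-1)^{\langle\mathbf d_i,\mathbf f\rangle}$. The *excess* of client $i$ on a set $\mathcal F$ of vectors is $E_i(\mathcal F)=-\sum_{\mathbf f\in\mathcal F}\chi_i(\mathbf f)$.

Excess is additive over disjoint sets. If $\mathcal F$ is a basis, client $i$ uses $(T+E_i(\mathcal F))/2$ transmissions.

A random basis gives excesses of order $\sqrt T$. We will see that, up to logarithms, a well-chosen vector lowers a weighted average of the excesses by $\sqrt{T/n}$. Over $T$ steps, this gain outweighs $\sqrt T$ when $n$ is below about $T^2$. Two difficulties remain: every client must benefit, and few choices are left when the basis is nearly complete.

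### A. Building the Basis

The first lemma, proved in Appendix A, supplies one vector.

**Lemma IV.1.** *Let $1\le p\le n$ be an integer, and let $V\subseteq\mathbb F_2^T$ be a subspace with $\dim V\ge10p\log(2n/p)$. Let $w_1\ge\dots\ge w_n\ge0$ and $\tau=(\sum_{i>p}w_i^2)^{1/2}$. Then some nonzero $\mathbf f\in V$ satisfies $\chi_i(\mathbf f)=1$ for all $i\le p$, and*
$$\sum_{i>p}w_i\chi_i(\mathbf f)\ \ge\ \frac{\sqrt p\,\tau}{20}-\frac15\sum_{i\le p}w_i .$$

The second lemma, proved in Appendix B, applies it repeatedly with weights that favor clients of large excess.

**Lemma IV.2.** *Let $\mathcal F_0$ be a linearly independent set. Let $t\ge1$ and $1\le p\le n$ be integers with $|\mathcal F_0|+t+10p\log(2n/p)\le T$.*

*(a) There is a set $\mathcal F$ of $t$ further vectors, with $\mathcal F_0\cup\mathcal F$ independent, such that for all $i$*
$$E_i(\mathcal F)\le\ln p+800\sqrt{n/p}-\frac t{400}\sqrt{p/n}.$$

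*(b) For each $0<\lambda\le1/10$, there is such a set satisfying instead, for all $i$,*
$$E_i(\mathcal F)\le\ln p+\frac{2+\ln^+(400^2n\lambda^2/p)}{\lambda}+\frac{\lambda t}{2}e^{4\lambda}.$$

The third lemma completes the basis. Put $L=\log(2n)$ and $h(s)=\ln(e+nL/s^2)$.

**Lemma IV.3.** *Let $n\ge T\ge2$ and $1\le s\le T$. Any $T-s$ independent vectors can be completed to a basis by a set $\mathcal F$ such that, for all $i$,*
$$E_i(\mathcal F)\le O\!\left(\sqrt{s\,h(s)}+\log^2T+L\right).$$

**Proof:** We work in rounds. Suppose that $s'\ge100L$ vectors are still missing, and write $h=h(s')$. Then $1\le h\le\ln(e+n)\le L$. Apply Lemma IV.2(b) with
$$t=\lfloor s'/2\rfloor,\qquad p=\lfloor s'/(20L)\rfloor\ge s'/(40L),\qquad\lambda=\sqrt{h/s'}\le1/10 .$$
The dimension condition holds because $t+10pL\le s'$. Also, $n\lambda^2/p\le40h\,nL/s'^2\le40he^h$. The round therefore adds at most $\ln T+O(\sqrt{s'h})$ to each excess.

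In round $j=0,1,\dots$ we have $s'=\lceil s/2^j\rceil$. Hence $s'\le2^{1-j}s$ and $h(s')\le h(s)+2j$, and there are at most $1+\log T$ rounds. Their contributions sum to $O(\log^2T+\sqrt{s\,h(s)})$. We choose the last vectors, fewer than $100L$, in any way that completes the basis. ∎

### B. Proof of Theorem III.1, Achievability

We first show that there are $c_1\le1/2$, $c_2$ and $T_0$ such that, for $T\ge T_0$ and $T\le n\le c_1T^2/\log T$,
$$\kappa(n,T)\le\frac T2-c_2G,\qquad\text{where }G=T\sqrt{\frac{T}{n\ell}},\quad\ell=\log\frac{2n}T. \tag{4}$$

Here $1\le\ell\le\log T$, so $G\ge\sqrt{T/c_1}$. Take $t=\lfloor T/2\rfloor$ and $p=\lfloor T/(400\ell)\rfloor$. For large $T$ we have $p\ge T/(800\ell)$, and so
$$\log(2n/p)\le\ell+\log(800\ell)\le12\ell .$$
Thus $10p\log(2n/p)\le T/2$, and Lemma IV.2(a) applies with $\mathcal F_0=\emptyset$. Since $\sqrt{n/p}=O(T/G)=O(\sqrt T)$, it gives excesses at most $O(\sqrt T)-\Omega(G)$.

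Complete the basis by Lemma IV.3 with $s=\lceil T/2\rceil$. As $h(s)=O(1)$, this adds $O(\sqrt T)$. None of the implied constants depends on $c_1$. Taking $c_1$ small makes $G$ dominate $\sqrt T$, which proves (4).

Now let $c_3=\min\{c_1/2,\,2c_2^2\}$ and
$$n=\left\lfloor\frac{c_3T}{\gamma^2\log(2/\gamma)}\right\rfloor .$$

**Case I:** $T\ge T_0$ and $n\ge2T$. The function $\gamma^2\log(2/\gamma)$ increases on $(0,1]$, and $\gamma\ge T^{-1/2}$. Hence $n\le2c_3T^2/\log T$, and (4) applies. Since $\ell\le2\log(2/\gamma)$, we have $G\ge\gamma T/\sqrt{2c_3}$. Therefore
$$\kappa(n,T)\le(1-\gamma)T/2\le k .$$
It follows that $N(T,k)-T\ge n/2$, which gives the lower bound in (1).

**Case II:** $T<T_0$ or $n<2T$. Now $\gamma^2\log(2/\gamma)$ is bounded below by an absolute constant. It thus suffices to show that $N(T,k)-T\ge k-1$. We recall the trellis argument [12], [13].

Consider a code of length $n'$ and dimension $T$. The span of a word is the interval from its first to its last nonzero position. Choose a generator matrix that minimizes the total length of the spans of its rows. No two rows start at the same position, since replacing the longer one by their sum would shorten it. Likewise, no two rows end at the same position.

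Fix a position $i$. At least $T-i$ rows start after $i$, and at least $T-(n'-i+1)$ other rows end before $i$. So at most $n'-T+1$ rows are nonzero at $i$. Taking $n'=T+k-1$ proves the claim.

The lower bound in (2) is the case $\gamma=T^{-1/2}$ of (1). ∎

### C. Proof of Theorem III.2, Achievability

Let $\Lambda=\ln(n/T^2)$. The hypotheses give $\Lambda\to\infty$, $L=O(\Lambda+\log T)=o(T)$ and $\ln L=o(\Lambda)$.

Fix $0<\eta<1$ and put $s=\lceil\eta T\rceil$. For large $T$, apply Lemma IV.2(b) with $\mathcal F_0=\emptyset$ and
$$t=T-s,\qquad p=\lfloor s/(10L)\rfloor\ge\eta T/(20L),\qquad\lambda=\sqrt{2\Lambda/T}=o(1).$$
We have $n\lambda^2/p\le40\Lambda Le^\Lambda/\eta=e^{(1+o(1))\Lambda}$. Each excess is therefore at most
$$(1+o(1))\left(\frac\Lambda\lambda+\frac{\lambda T}2\right)=(1+o(1))\sqrt{2T\Lambda}.$$

Complete the basis by Lemma IV.3. We have $h(s)=(1+o(1))\Lambda$ and $\log^2T+L=o(\sqrt{T\Lambda})$. The completion thus adds at most $(O(\sqrt\eta)+o(1))\sqrt{T\Lambda}$. Halving the total excess and letting $\eta\to0$ gives the upper bound in (3). ∎

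## V. Instances with a Unique Optimal Code

So far the completion $\mathbf G$ was given. One might hope to escape the converses by starting from another optimal completion. The next theorem shows that there need not be one. It also shows that a code which is one transmission longer can be far better.

**Theorem V.1.** *Let $T\ge2$, and let $\mathcal D$ be a spanning set of nonzero vectors of $\mathbb F_2^T$. There is an index coding instance with $|\mathcal D|(T+1)2^{T-1}$ clients, several of whom may request the same message, such that:*

1. *the minimum rank of a completion is $T$;*
2. *there is exactly one completion of rank $T$, and its set of decoding vectors is $\mathcal D$ for a suitable $\mathbf A$;*
3. *some linear code with $T+1$ transmissions lets every client decode from a single transmission.*

**Proof:** The messages are $\mathbf b_{\mathbf v,a}$, for nonzero $\mathbf v\in\mathbb F_2^T$ and $a\in[T+1]$. The clients are the triples $(\mathbf d,\mathbf v,a)$ with $\mathbf d\in\mathcal D$ and $\langle\mathbf d,\mathbf v\rangle=1$. Such a client requests $\mathbf b_{\mathbf v,a}$. She holds all other messages, except the $\mathbf b_{\mathbf v',a'}$ with $\langle\mathbf d,\mathbf v'\rangle=0$ and $a'\ne a$. (The convention of [1] that messages are at least as numerous as clients can be met by adding messages that nobody holds or requests.)

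The $T+1$ sums $\sum_{\mathbf v}\mathbf b_{\mathbf v,a}$ prove item 3.

Let $\mathbf A$ have the vector $\mathbf v$ in column $(\mathbf v,a)$. Giving client $(\mathbf d,\mathbf v,a)$ the row $\mathbf d\mathbf A$ yields a completion of rank $T$.

Now let $\mathbf G$ be any completion of rank at most $T$, and fix $\mathbf d\in\mathcal D$. Extend it to a basis $\mathbf d_1=\mathbf d,\mathbf d_2,\dots,\mathbf d_T$ inside $\mathcal D$, with dual basis $\mathbf v_1,\dots,\mathbf v_T$. For any distinct $a_1,\dots,a_T$, the clients $(\mathbf d_j,\mathbf v_j,a_j)$ and their requests index an identity submatrix of $\mathbf G$. Hence $\mathbf G$ has rank $T$, and its columns $(\mathbf v_j,a_j)$ are independent.

Take two clients $(\mathbf d,\mathbf v,a)$ and $(\mathbf d,\mathbf v',a')$. Choose distinct $a_2,\dots,a_T$ outside $\{a,a'\}$, and let $a_1=a$. The rows of both clients are nonzero and vanish on the $T-1$ independent columns $(\mathbf v_j,a_j)$, $j\ge2$. The row space contains only one nonzero vector with this property. Thus all clients with first component $\mathbf d$ share one row $\mathbf g$.

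If $\langle\mathbf d,\mathbf v\rangle=1$, one of these clients requests $\mathbf b_{\mathbf v,a}$, so $\mathbf g$ has a $1$ in that column. If $\langle\mathbf d,\mathbf v\rangle=0$, one of them neither holds nor requests it, so $\mathbf g$ has a $0$ there. Therefore $\mathbf g=\mathbf d\mathbf A$. ∎

With $n$ counting distinct rows, the converses of Section III thus hold even if the server may choose among all optimal binary scalar linear codes. Taking $\mathcal D$ to be all nonzero vectors gives the following.

**Corollary V.2.** *For each $T\ge2$, there is an instance of minimum rank $T$ with a $1$-limited-access code of length $T+1$, on which every $k$-limited-access scheme built from a minimum-rank completion has*
$$T_k\ge\frac ke\,(2^T-1)^{1/k},\qquad1\le k\le T .$$

**Proof:** Each nonzero vector must be a sum of at most $k$ rows of $\mathbf P$. Hence $2^T-1\le\sum_{j=1}^k\binom{T_k}j\le(eT_k/k)^k$. ∎

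The order of this loss is the largest possible. Every linear code has length at least $T$, while the schemes of [1] always achieve $T_k=O(k2^{T/k})$.

## VI. Related Work

The closest work is [1]. Its Lemma IV.2 leaves the one-transmission gap studied here. Its Lemma V.1 and Corollary V.2 achieve zero overhead for nested instances and for $n=T+1$.

Limited access is also studied under the name of locally decodable index coding [3]–[5]. Natarajan et al. obtain schemes from covering codes, and reduce locality at a fixed rate by time-sharing vector codes [4]. They determine the optimal scalar locality when the minimum rank is one less than the number of clients [5]. Our guarantees use scalar codes and hold for every set of decoding vectors of the stated size.

For the cycle space of a graph, $\kappa$ is known as the basis number. Its study began with Mac Lane's planarity criterion [14], whose counting argument we used in the example of Section II. Freedman and Hastings showed that it is polylogarithmic in the size of the graph [15]. Our theorems concern the same parameter for arbitrary binary linear codes.

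Several ideas in the proofs come from earlier work:

- Lemma IV.1 uses power moments, in the tradition of Sidel'nikov [7]. Its separate treatment of the largest weights follows estimates for Rademacher sums [8].
- The potential in Lemma IV.2 adapts barrier methods for sparsification and discrepancy [10], [11].
- The halving in Lemma IV.3 is modeled on Spencer's theorem [9]. That theorem chooses signs for given vectors, whereas we choose the vectors themselves and must keep them independent.
- The converses use a counting argument of the kind that Erdős and Newman applied to additive bases [16].
- Theorem V.1 is a linear analogue of the uniquely colorable products of Greenwell and Lovász [17].

## VII. Conclusion

We studied when the access of clients can be limited without lengthening a binary linear index code. Halving the access is always free for up to $cT^2/\log T$ distinct decoding vectors, and can cost a transmission from $(1+o(1))T^2$ on. We also showed that starting from an optimal code can be exponentially worse than starting from one that is a single transmission longer.

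Two questions remain open. We do not know whether the logarithm in (2) can be removed. In addition, our construction examines up to $2^T$ candidates for each basis vector, and we do not know whether its guarantee can be met in polynomial time.

## Appendix A: Proof of Lemma IV.1

Let $V'$ be the subspace of $V$ on which $\chi_1=\dots=\chi_p=1$, and let $D=\dim V'$. Then $D\ge\dim V-p\ge9p\log(2n/p)$, that is,
$$2^D\ge(2n/p)^{9p}. \tag{5}$$

Let $Z(\mathbf f)=\sum_{i>p}w_i\chi_i(\mathbf f)$, with $\mathbf f$ uniform on $V'$. By Cauchy–Schwarz, $Z(\mathbf 0)\le\sqrt n\,\tau$. Every product of the $\chi_i$ is a character of $V'$, so its mean is $0$ or $1$. Hence every term in the expansion of $\mathbb E Z^j$ is nonnegative, for every $j$.

**Case I:** $\tau\le2\sqrt p\,w_p$. Since $\mathbb EZ\ge0$, some nonzero $\mathbf f\in V'$ satisfies
$$Z(\mathbf f)\ge-\frac{\sqrt n\,\tau}{2^D-1}\ge-\frac{\sqrt p\,\tau}{20},$$
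where we used (5). The claim follows because $\sqrt p\,\tau/10\le pw_p/5\le\frac15\sum_{i\le p}w_i$.

**Case II:** $\tau>2\sqrt p\,w_p$. Then $w_i^2\le\tau^2/(4p)$ for all $i>p$. In $\mathbb EZ^{2p}$, keep only the terms in which $p$ distinct indices each occur twice. This gives
$$\mathbb EZ^{2p}\ \ge\ (2p-1)!!\sum_{\substack{i_1,\dots,i_p>p\\ \text{distinct}}}w_{i_1}^2\cdots w_{i_p}^2\ \ge\ p!\left(\frac{3\tau^2}4\right)^p\ \ge\ M^{2p},$$
where $M=\sqrt p\,\tau/2$. The last step uses $p!\ge(p/e)^p$.

Put $q=2p+1$ and $Z_+=\max\{Z,0\}$. Monotonicity of moments gives $\mathbb E|Z|^q\ge M^q$. Since $q$ is odd and $\mathbb EZ^q\ge0$, we get $\mathbb EZ_+^q\ge M^q/2$. By (5), the zero vector contributes to this expectation at most
$$2^{-D}\bigl(2\sqrt{n/p}\bigr)^qM^q\le2^{-D}(2n/p)^{3p}M^q\le M^q/4 .$$
So some nonzero $\mathbf f\in V'$ has $Z_+(\mathbf f)^q\ge M^q/4$. It follows that $Z(\mathbf f)\ge M/2=\sqrt p\,\tau/4$. ∎

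## Appendix B: Proof of Lemma IV.2

Let $0<\lambda\le1/10$, and let $\delta$ satisfy
$$|\delta|\le\lambda,\qquad\delta+\tfrac12\lambda e^{4\lambda}\le\tfrac1{40}\sqrt{p/n}. \tag{6}$$
Put $u=\lambda^{-1}\bigl(2+\ln^+(400^2n\lambda^2/p)\bigr)$. We construct $\mathcal F$ with
$$E_i(\mathcal F)\le\ln p+u-t\delta\qquad\text{for all }i. \tag{7}$$
Part (a) is the choice $\lambda=\delta=\sqrt{p/n}/400$. Part (b) is the choice $\delta=-\frac12\lambda e^{4\lambda}$. Both satisfy (6).

**The potential.** Let $a=2-2/\lambda$, and define
$$\phi(x)=\begin{cases}\lambda^2e^{\lambda(x-a)},&x\le a,\\ (1-x/2)^{-2},&a\le x\le0,\\ e^x,&x\ge0.\end{cases}$$
This function is positive, increasing and continuously differentiable, and $\phi'\le\phi$. On the three pieces, $\phi''/\phi'$ equals $\lambda$, $\frac32\sqrt\phi$ and $1$, respectively. In particular, $0\le\phi''\le\frac32\phi'$.

We claim that, for $|z|\le1+\lambda$,
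$$\phi(x+z)\le\phi(x)+\phi'(x)\Bigl(z+\tfrac12\lambda e^{4\lambda}+10\sqrt{\phi(x)}\Bigr). \tag{8}$$
Let $I$ be the segment between $x$ and $x+z$, and let $y$ be its right endpoint.

- If $y\le a$, then $\phi''\le\lambda e^{2\lambda}\phi'(x)$ on $I$, and $z^2\le e^{2\lambda}$. The Taylor remainder is at most $\frac12\lambda e^{4\lambda}\phi'(x)$.
- If $y>a$, then $\phi''/\phi'\le\frac32\sqrt{\phi(y)}$ on $I$. As $|z|\le1.1$, we have $\sqrt{\phi(y)}\le e^{0.55}\sqrt{\phi(x)}$, and $\phi'\le e^{1.65}\phi'(x)$ on $I$. The remainder is at most $\frac{1.21}2\cdot\frac32e^{2.2}\phi'(x)\sqrt{\phi(x)}\le10\phi'(x)\sqrt{\phi(x)}$.

This proves (8). Also, $\phi'(x-r)\ge e^{-3r/2}\phi'(x)$ for $r\ge0$. Integrating over $r\in[0,0.9]$ gives
$$\phi(x+z)\le\phi(x)-\tfrac15\phi'(x)\qquad\text{for }z\le-0.9. \tag{9}$$

**The iteration.** After a set $\mathcal F'$ of $j$ new vectors has been chosen, put
$$x_i=-u+E_i(\mathcal F')+j\delta,\qquad\Phi=\sum_i\phi(x_i).$$
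We maintain $\Phi\le p/400^2$. This holds initially, because $-u<a$ and $\phi(-u)\le\lambda^2e^{2-\lambda u}\le p/(400^2n)$.

For the next step, let $V$ be a complement of the span of $\mathcal F_0\cup\mathcal F'$. Then $\dim V\ge10p\log(2n/p)$. Set $w_i=\phi'(x_i)$, relabel the clients so that these weights are nonincreasing, and take $\mathbf f$ from Lemma IV.1. Adding $\mathbf f$ preserves independence and changes $x_i$ by $z_i=\delta-\chi_i(\mathbf f)$.

For $i\le p$ we have $z_i\le-0.9$, and we use (9). For $i>p$ we use (8) and (6). The change in $\Phi$ is at most
$$-\frac15\sum_{i\le p}w_i-\sum_{i>p}w_i\chi_i(\mathbf f)+\frac1{40}\sqrt{\frac pn}\sum_{i>p}w_i+10\sum_{i>p}w_i\sqrt{\phi(x_i)} .$$
By Lemma IV.1 and Cauchy–Schwarz, this is at most
$$\tau\left(-\frac{\sqrt p}{20}+\frac{\sqrt p}{40}+10\sqrt\Phi\right)\le0 .$$

After $t$ steps, $\phi(x_i)\le\Phi\le p$ for every $i$. Hence $x_i\le\ln p$, which is (7). ∎

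## Appendix C: Converses of Theorems III.1 and III.2

For $1\le k<T$, let $\beta=2^{-T}\sum_{j=0}^k\binom Tj$. We first show that
$$N(T,k)-T<\frac{T^2}{\log(1/\beta)}. \tag{10}$$
Take the $T$ unit vectors together with $R=\lceil T^2/\log(1/\beta)\rceil$ independent uniform vectors. For a fixed basis, the random vectors all have at most $k$ nonzero coordinates with probability $\beta^R\le2^{-T^2}$. There are fewer than $2^{T^2}$ bases, so for some outcome every basis fails. Deleting zeros and repetitions gives $\kappa(T+R,T)>k$, which proves (10).

**Theorem III.1.** Suppose first that $k\ge T/4$.

- If $\gamma=1-2k/T$, Hoeffding's inequality gives $\beta\le e^{-\gamma^2T/2}$. Then (10) yields $N(T,k)-T\le2T/\gamma^2\le8k/\gamma^2$.
- If $\gamma=T^{-1/2}$, we use $\beta\le7/8$, which holds for $T\ge3$ and $k\le\lceil T/2\rceil$. Then $N(T,k)-T\le6T^2\le24k/\gamma^2$.

For $k=\lceil T/2\rceil$ we have $\beta=1/2+o(1)$, so (10) also gives the upper bound in (2).

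Now let $k<T/4$, and put $T'=4k$. Take a spanning set $\mathcal D'\subseteq\mathbb F_2^{T'}$ of at most $N(T',k)+1$ vectors with $\kappa(\mathcal D')>k$. Pad its vectors with zeros, and add the remaining $T-T'$ unit vectors of $\mathbb F_2^T$.

Any basis of $\mathbb F_2^T$, truncated to the first $T'$ coordinates, contains a basis of $\mathbb F_2^{T'}$. So some vector of $\mathcal D'$ has inner product $1$ with more than $k$ of its members. Therefore
$$N(T,k)-T\le N(T',k)-T'\le32k,$$
where the last step is the Hoeffding bound above with $1-2k/T'=1/2$.

**Theorem III.2.** We use the moderate deviation estimate for the binomial distribution [18, Theorem 3.7.1]: if $x\to\infty$ and $x=o(\sqrt T)$, then
$$\Pr\bigl[\mathrm{Bin}(T,1/2)>T/2+x\sqrt T/2\bigr]=e^{-(1+o(1))x^2/2}.$$
Fix $0<\eta<1$. Let $\Lambda=\ln(n/T^2)$ and $k=\lfloor T/2+(1-\eta)\sqrt{T\Lambda/2}\rfloor$. Taking $x=(1-\eta)\sqrt{2\Lambda}$, we obtain for large $T$
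$$\log(1/\beta)\ge1-\beta\ge e^{-(1-\eta)\Lambda}.$$
By (10), $N(T,k)<T+ne^{-\eta\Lambda}<n$. Hence $\kappa(n,T)>k$, and letting $\eta\to0$ gives the lower bound in (3). ∎
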